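# The optimal price of locality in finite partial-monitoring games against adversarial opponents

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial monitoring, a learner must keep its cumulative loss small while receiving only indirect feedback. For locally observable games, Bartók (2013) bounded the regret in terms of $N'$, the size of the largest point-local game, instead of the number $N$ of actions. That bound multiplies $\sqrt T$ by geometric constants, which later work removed only asymptotically. We prove that the expected regret is $O(V\sqrt{N'T}+V^2N\log N/\epsilon)$ at every horizon $T$, where $V$ bounds the estimation vectors and $\epsilon$ is the margin of the game. A lower bound shows that both terms are optimal up to a universal constant, including the logarithm. We also give a bound whose second term scales with $N'$ and the number of outcomes, and which is optimal up to logarithmic factors.

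**Keywords:** partial monitoring, point-local games, minimax regret, lower bounds

## 1. Introduction

A learner and an opponent play a repeated game. In each round the learner picks an action and the opponent picks an outcome. The pair determines a loss, which stays hidden, and a feedback symbol, which the learner sees. A spam filter is an example: it may find out whether a message was spam only if it delivers the message. The learner's *regret* is its total loss minus that of the best fixed action.

The growth of the regret with the horizon $T$ is well understood. Following Piccolboni and Schindelhauer (2001) and Cesa-Bianchi et al. (2006), a series of papers established that *local observability* is what permits a rate of $\sqrt T$ (Bartók et al., 2011; Foster and Rakhlin, 2012; Lattimore and Szepesvári, 2019a,b). The dependence on the size of the game is less clear. If only a few actions can be optimal at once, how much does the learner pay for all the others?

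Bartók (2013) studied this question for games in which any two simultaneously optimal actions can be compared using their own feedback. Let $N'$ be the largest number of simultaneously optimal actions. His main theorem bounds the expected regret by a quantity of order

$$\frac{V}{\epsilon_{\mathcal G}}\sqrt{dT\log T}+(L_{\max}+V)\sqrt{\frac{N'T\log N'\log T}{\epsilon_{\mathcal G}}}\,.$$

Here $V$ bounds the estimation vectors, $L_{\max}$ bounds the losses, and $\epsilon_{\mathcal G}$ measures the separation of non-neighboring cells. The dimension $d$ of the loss differences is at most the number $M$ of outcomes. Bartók argued that some dependence on the separation is necessary, and conjectured that the dependence on $M$ is not.

The closest later result is due to Lattimore and Szepesvári (2019a). For the same games they obtain $O(|\Sigma|\sqrt{N'T\log N})$, where $|\Sigma|$ is the number of symbols and losses lie in $[0,1]$. In that setting one can take $V\le|\Sigma|+1$. Their bound is free of geometric constants only as $T\to\infty$. The finite-time bound $O(|\Sigma|N^{3/2}\sqrt{T\log N})$ of Lattimore and Szepesvári (2020a) covers more games but does not benefit from a small $N'$. Di Gennaro et al. (2025) give instance-dependent bounds for linear games whose loss space contains a ball around the origin, where all actions tie.

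We determine the finite-time cost of replacing $N$ by $N'$. Let $\epsilon$ be the *margin* of the game, a separation measured in units of loss (Definition 3). Theorem 13 gives, for every $T$,

$$\mathbb E[R_T]\le 72V\sqrt{N'T}+O\!\left(\frac{V^2}{\epsilon}\min\Big\{N\log N,\ (N'+d\log N)\log\frac{4V}{\epsilon}\,\log(2dT)\Big\}\right).$$

The coefficient of $\sqrt T$ contains no logarithm, margin or dimension. Our main contribution is the second term, together with the proof that it is needed. For $T\ge N^{3/2}V^2/\epsilon^2$, the worst-case regret is $\Theta(V\sqrt{N'T}+V^2N\log N/\epsilon)$ (Corollary 15). The lower bound also answers the conjecture: $M$ can be removed from the coefficient of $\sqrt T$, but not from the whole bound.

Our algorithm is a form of exploration by optimization (Lattimore and Szepesvári, 2020a; Lattimore and György, 2021). Its analysis follows the information-ratio method of Russo and Van Roy (2016), as extended to general potentials by Lattimore and Szepesvári (2019b). The new ingredients are the potentials, which are capped so that the $\sqrt T$ term pays for only $N'$ actions, and a bound on the lengths of chains of neighbors.

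## 2. Preliminaries

A game consists of known matrices $\mathcal L\in\mathbb R^{N\times M}$ and $\mathcal H\in\Sigma^{N\times M}$. The opponent fixes outcomes $J_1,\dots,J_T$ in advance. In round $t$ the learner chooses $I_t$ and observes $\mathcal H(I_t,J_t)$. The regret is

$$R_T=\sum_{t=1}^T\mathcal L(I_t,J_t)-\min_a\sum_{t=1}^T\mathcal L(a,J_t).$$

We write $\Delta_M$ for the probability simplex in $\mathbb R^M$ and $\|\cdot\|$ for the Euclidean norm. Logarithms are natural. The letter $C$ denotes a universal constant whose value may change between statements.

### 2.1. Properties of a game

Let $\ell_a$ be row $a$ of $\mathcal L$, viewed as a column vector. The *gap* of $a$ at $q\in\Delta_M$ is $\delta_a(q)=\ell_a^\top q-\min_b\ell_b^\top q$. The first two definitions follow Bartók (2013).

**Definition 1** The *cell* of $a$ is $\mathcal C_a=\{q\in\Delta_M:\delta_a(q)=0\}$. Two actions, possibly equal, are *neighbors* if their cells intersect. A *point-local game* is a maximal set of actions whose cells have a common point. The largest size of such a set is $N'$.

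We discard actions with empty cells, since they are never best in hindsight. Let $d\le\min\{N-1,M\}$ be the dimension of the span of the differences $\ell_a-\ell_b$. We assume $d\ge1$, as otherwise the regret is zero.

The *signal matrix* of $a$ has entries $S_a(\sigma,j)=\mathbb I\{\mathcal H(a,j)=\sigma\}$.

**Definition 2** A game is *locally observable with constant $V$* if all neighbors $a,b$ satisfy $\ell_a-\ell_b=S_a^\top v_{a,b}-S_b^\top v_{b,a}$ for some vectors with $\|v_{a,b}\|_\infty,\|v_{b,a}\|_\infty\le V$.

For neighbors $a,b$ and any $u\in\mathbb R^M$, this implies

$$|(\ell_a-\ell_b)^\top u|\le V\big(\|S_au\|_1+\|S_bu\|_1\big)\le2V\|u\|_1.\tag{1}$$

**Definition 3** A number $\epsilon\in(0,V]$ is a *margin* if, for every $q\in\Delta_M$, the set $\mathcal A(q)=\{a:\delta_a(q)\le\epsilon\}$ is contained in a point-local game.

A margin always exists. If the cells of a set $A$ of actions have no common point, then $\max_{a\in A}\delta_a$ has a positive minimum on $\Delta_M$. Any $\epsilon\le V$ below these finitely many minima is a margin.

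Until Section 4, fix a locally observable game with constant $V$ and margin $\epsilon$, and put

$$\Lambda=1+\log(4V/\epsilon),\qquad L=10V^2/\epsilon.$$

It is standard to compare distant actions through a *chain*, that is, a sequence in which consecutive actions are neighbors. The margin lets us bound the number of steps.

**Lemma 4** *Let $q\in\mathcal C_g$, $q'\in\mathcal C_a$ and $u=q'-q$. There is a chain $a=b_0,\dots,b_h=g$ with $\delta_{b_i}(q)\le\delta_a(q)$ for all $i$ and*

$$h\le\min\Big\{N,\ 1+\frac k\epsilon,\ 1+\sqrt{\Lambda\delta_a(q)/\epsilon}\Big\},\qquad\text{where } k=\max_i|(\ell_{b_i}-\ell_{b_{i+1}})^\top u|.$$

*Moreover, $\|\ell_a-\ell_g\|_\infty\le L$ for any two actions $a,g$.*

**Proof** Set $s_0=1$. Suppose $b_i$ is optimal at $q+s_iu$ with $s_i>0$. Let $s_{i+1}$ be the least $s\in[0,s_i]$ with $\delta_{b_i}(q+su)\le\epsilon$. By continuity, $s_{i+1}<s_i$. If $s_{i+1}=0$, set $b_{i+1}=g$ and stop. Otherwise let $b_{i+1}$ be optimal at $q+s_{i+1}u$. In both cases $b_i,b_{i+1}\in\mathcal A(q+s_{i+1}u)$, so they are neighbors.

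Consider a step with $s_{i+1}>0$. The affine function $f(s)=(\ell_{b_i}-\ell_{b_{i+1}})^\top(q+su)$ satisfies $f(s_i)\le0$ and $f(s_{i+1})=\epsilon$. Therefore

$$s_i-s_{i+1}\ge\frac\epsilon k\ge\frac{\epsilon}{4V},\qquad \delta_{b_i}(q)-\delta_{b_{i+1}}(q)=f(0)\ge\frac{\epsilon s_i}{s_i-s_{i+1}},$$

where $k\le4V$ follows from (1). The gaps strictly decrease in these steps, so the construction stops with $h\le N$. Summing the first inequality gives $h-1\le k/\epsilon$.

For the third bound, assume $h\ge2$ and put $t_i=(s_i-s_{i+1})/s_i$ for $0\le i\le h-2$. The second inequality gives $\sum_i1/t_i\le\delta_a(q)/\epsilon$. Also

$$\sum_it_i\le1+\sum_{i\le h-3}\log\frac{s_i}{s_{i+1}}=1+\log\frac1{s_{h-2}}\le\Lambda.$$

By Cauchy–Schwarz, $(h-1)^2\le\Lambda\delta_a(q)/\epsilon$.

Finally, $h\le5V/\epsilon$, and by (1) each step changes the loss vector by at most $2V$ in maximum norm. ■

The next lemma will let us eliminate $N$ from the regret bound.

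**Lemma 5** $\log N\le CN'\log(2MN'V/\epsilon)$.

**Proof** Let $q$ be a vertex of the polytope $\mathcal C_a$, so that $M$ linearly independent constraints are tight at $q$. One of them may be $\mathbf 1^\top q=1$, and at most $N'-1$ compare $a$ with another action. The rest have the form $q_j=0$. Hence $q$ has at most $N'$ nonzero coordinates.

Let $K=\lceil N'L/\epsilon\rceil$. Round these coordinates to multiples of $1/K$ to obtain $q'\in\Delta_M$ with $\|q-q'\|_1\le N'/K$. Then $\delta_a(q')\le LN'/K\le\epsilon$. There are at most $(M(K+1))^{N'}$ possible points $q'$, and each has $|\mathcal A(q')|\le N'$. Thus $N\le N'(M(K+1))^{N'}$. ■

## 3. Algorithm

The algorithm does not select a point-local game explicitly. It is driven by a concave function on $\Delta_N$ that satisfies a one-round condition.

Let $(A^*,J)$ be a random action and a random outcome, with an arbitrary joint law. Let $\pi$ be the law of $A^*$, and let $\pi^b$ be its conditional law given $\mathcal H(b,J)$. Thus $\pi^b$ is random and $\mathbb E[\pi^b]=\pi$.

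**Definition 6** Let $\rho>0$. A bounded, concave, upper semicontinuous function $F:\Delta_N\to[0,\infty)$ is a *$\rho$-potential* if, for every joint law, some action $b$ satisfies

$$\mathbb E[\mathcal L(b,J)-\mathcal L(A^*,J)]+\mathbb E[F(\pi^b)]\le F(\pi)+\rho.$$

Let $\mathcal Y=\{y\in\mathbb R^N:y^\top\pi\ge F(\pi)\text{ for all }\pi\in\Delta_N\}$. This set is convex and its elements are nonnegative. Concavity and upper semicontinuity give $F(\pi)=\inf_{y\in\mathcal Y}y^\top\pi$.

> **Algorithm 1: CappedExO**
>
> **Parameters:** $\rho$ and a $\rho$-potential $F$.
>
> **Initialization:** $y\leftarrow(\sup F)\mathbf 1$.
>
> **For** $t=1,\dots,T$:
>
> 1. Find $p\in\Delta_N$ and vectors $y^{b,\sigma}\in\mathcal Y$ such that, for all actions $a$ and outcomes $j$,
> $$\sum_bp_b\Big(\mathcal L(b,j)-\mathcal L(a,j)+y_a^{b,\mathcal H(b,j)}\Big)\le y_a+2\rho.\tag{2}$$
> 2. Play $I_t\sim p$, observe $\sigma_t$, and set $y\leftarrow y^{I_t,\sigma_t}$.

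The following lemma is a variant of the duality argument of Lattimore and György (2021). We include a proof because our potentials are not smooth.

**Lemma 7** *System (2) is always feasible, and $\mathbb E[R_T]\le\sup F+2\rho T$.*

**Proof** The $N\times M$ arrays attainable on the left of (2) form a convex set. Indeed, to mix two choices, mix their distributions $p$ and average their vectors $y^{b,\sigma}$ in proportion to the mass each choice contributes to $b$.

Suppose (2) is infeasible for some $y\in\mathcal Y$. Then a nonzero linear functional separates this set from the arrays that are entrywise at most $y_a+2\rho$. Its coefficients are nonnegative, so we can normalize them to a law of $(A^*,J)$. Under this law, every attainable array has expectation at least $y^\top\pi+2\rho\ge F(\pi)+2\rho$.

Now let $p$ be the point mass at the action $b$ of Definition 6. Choose the $y^{b,\sigma}$ so that $(y^{b,\sigma})^\top\pi^b\le F(\pi^b)+\rho/2$ when $\sigma$ is observed. This array has expectation at most $F(\pi)+3\rho/2$, a contradiction.

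For the regret bound, apply (2) with $j=J_t$ and with $a$ the best action in hindsight. Take expectations and sum over $t$. The values $y_a$ telescope, starting at $\sup F$ and ending nonnegative. ■

### 3.1. Playing a single round

Fix a joint law. Let $q$ be the law of $J$, and let $q_a=q+u_a$ be its law given $A^*=a$, with $u_a=0$ if $\pi_a=0$. Let $g$ be optimal at $q$, and abbreviate $\delta_a=\delta_a(q)$. Then $\mathbb E[\mathcal L(b,J)-\mathcal L(A^*,J)]=\delta_b+r$, where

$$r=\sum_a\pi_ar_a,\qquad r_a=(\ell_g-\ell_a)^\top q_a=(\ell_g-\ell_a)^\top u_a-\delta_a.$$

Call $a$ *near* if $\delta_a\le\epsilon$ and *far* otherwise. There are at most $N'$ near actions.

Let $h_a$ be the fewest steps in a chain from $a$ to $g$ whose gaps are all at most $\delta_a$. Near actions have $h_a\le1$, and Lemma 4 bounds $h_a$ in general.

We say that a concave function $F$ *has weights* $w_a\ge0$ for this law if

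$$F(\pi)-\mathbb E[F(\pi^b)]\ge\sum_aw_a\|S_bu_a\|_1^2\qquad\text{for all }b.$$

Weights add when functions are added. They define a seminorm $\|x\|_w=\big(\sum_aw_a(x^\top u_a)^2\big)^{1/2}$.

**Lemma 8** *Let $F$ have weights $w$. The inequality in Definition 6 holds for some action unless $r>\rho$ and*

$$\sum_aw_a\|S_bu_a\|_1^2\le\delta_b+r\qquad\text{for all }b.\tag{3}$$

*Condition (3) implies $r\ge0$ and*

$$\|\ell_b-\ell_{b'}\|_w\le2V\sqrt{\max\{\delta_b,\delta_{b'}\}+r}\qquad\text{for neighbors }b,b',\tag{4}$$

$$\|\ell_g-\ell_a\|_w\le2Vh_a\sqrt{\delta_a+r}\qquad\text{for all }a,\tag{5}$$

$$(\ell_g-\ell_a)^\top u_a\le\frac{\delta_a+r}4+\frac{4V^2h_a^2}{w_a}\qquad\text{whenever }w_a>0.\tag{6}$$

**Proof** An action that violates (3) satisfies the inequality in Definition 6. If $r\le\rho$, then so does $g$.

Taking $b=g$ in (3) gives $r\ge0$. Inequality (4) follows from (1), Minkowski's inequality and (3). Summing (4) along a chain gives (5). Finally, (6) follows from $\sqrt{w_a}\,|x^\top u_a|\le\|x\|_w$, (5) and the AM–GM inequality. ■

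Thus, to verify that $F$ is a $\rho$-potential, we may assume (3) and must show $r\le\rho$.

To compute weights, fix $b$ and write $\pi_a^b=\pi_aZ_a$, with $Z_a=1$ if $\pi_a=0$. Bayes' rule gives $\mathbb E[Z_a]=1$ and $\mathbb E[(1-Z_a)_+]=\frac12\|S_bu_a\|_1$. By Jensen's inequality,

$$\mathbb E[(1-Z_a)_+^2]\ge\tfrac14\|S_bu_a\|_1^2.\tag{7}$$

### 3.2. Playing near the optimum

The square-root potential behind the optimal bandit bound of Audibert and Bubeck (2009) has range of order $\sqrt N$. We split it into scales and cap each scale. Define

$$\Phi_s(\pi)=\min\Big\{3N's,\ \sum_a\min\{\pi_a,s\}\Big\},\qquad m(\pi)=\min_{|A|\le N'}\sum_{a\notin A}\pi_a.$$

Both functions are continuous and concave in $\pi$. The far actions have total mass at least $m=m(\pi)$.

**Lemma 9** *Let $0\le\tau<1$. Let $\kappa\ge0$ be nonincreasing on $(\tau,1]$, with $\int_\tau^1s\kappa(s)\,ds<\infty$. Then $\int_\tau^1\Phi_s\kappa(s)\,ds$ has weights*

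$$w_a=\frac{\pi_a^2\kappa(\pi_a)}{11}\quad\text{if }\pi_a>2\tau+\frac m{N'},\qquad w_a=0\quad\text{otherwise.}$$

**Proof** Every scale contributes a nonnegative amount, by concavity. For $s\ge m/(2N')$ we have $\sum_a\min\{\pi_a,s\}\le N's+m\le3N's$. The cap is then inactive at $\pi$, so

$$\Phi_s(\pi)-\mathbb E[\Phi_s(\pi^b)]\ge\sum_a\Big(\min\{\pi_a,s\}-\mathbb E[\min\{\pi_aZ_a,s\}]\Big).$$

Each summand is nonnegative.

For an action with $\pi_a>2\tau+m/N'$, keep only the scales $s=\pi_a(1-v)$ with $0\le v\le1/2$. They exceed both $\tau$ and $m/(2N')$. At these scales the summand equals $\pi_a\mathbb E[(1-Z_a-v)_+]$, and $\kappa(s)\ge\kappa(\pi_a)$.

For $t\in[0,1]$ we have $\int_0^{1/2}(t-v)_+\,dv\ge\int_0^{t/2}(t-v)\,dv=3t^2/8$. By (7), the action contributes at least $\frac3{32}\pi_a^2\kappa(\pi_a)\|S_bu_a\|_1^2$, and $3/32\ge1/11$. ■

Both of our potentials contain the term

$$F_0=5V\sqrt T\int_0^1\Phi_s\,s^{-3/2}\,ds.$$

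Since $\Phi_s\le\min\{3N's,1\}$, the integral is at most $4\sqrt{3N'}$. Hence

$$0\le F_0\le35V\sqrt{N'T}.\tag{8}$$

By Lemma 9, any sum of $F_0$ and other concave functions has weights with $w_a\ge\frac5{11}V\sqrt{T\pi_a}$ whenever $\pi_a>m/N'$. For such weights,

$$\sum_{a\text{ near},\ \pi_a>m/N'}\pi_a\frac{4V^2h_a^2}{w_a}\le\frac{8.8\,V}{\sqrt T}\sum_{a\text{ near}}\sqrt{\pi_a}\le8.8\,V\sqrt{N'/T}.\tag{9}$$

The remaining near actions have total mass at most $m$. We will pay for them with a negative contribution from the far actions.

### 3.3. Playing in general games

To handle the far actions we add a logarithmic term, in the spirit of the hybrid regularizers of Bubeck et al. (2018). We use the Bose–Einstein entropy

$$\psi(t)=(1+t)\log(1+t)-t\log t,\qquad\psi(0)=0.$$

It is increasing and concave, with $\psi'(t)=\log(1+1/t)$ and $\psi''(t)=-1/(t(1+t))$.

**Lemma 10** *For every $t\ge0$,*

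$$\psi(t)-\mathbb E[\psi(tZ_a)]\ge\frac{t}{8(1+t)}\|S_bu_a\|_1^2.$$

**Proof** Assume $t>0$. Since $|\psi''|$ is decreasing, every $z\ge0$ satisfies

$$\psi(tz)\le\psi(t)+t\psi'(t)(z-1)-\frac{t}{2(1+t)}(1-z)_+^2.$$

Take expectations and use (7). ■

**Lemma 11** *Let $\tau=V/(N^3\epsilon\sqrt T)$. Then*

$$F_1(\pi)=F_0(\pi)+\frac{2^{12}V^2}{\epsilon}\sum_a\psi(\pi_a/\tau)$$

*is a $\rho$-potential for $\rho=18V\sqrt{N'/T}$, and*

$$\sup F_1\le36V\sqrt{N'T}+\frac{CV^2N\log N}{\epsilon}.$$

**Proof** By Lemmas 9 and 10, $F_1$ has weights that satisfy (9) and

$$w_a\ge\frac{512V^2}{\epsilon}\cdot\frac{\pi_a}{\pi_a+\tau}.$$

In particular, $4V^2/w_a\le\epsilon/64$ when $\pi_a\ge\tau$. Assume (3). We first show that

$$r_a\le r/2-\epsilon/4\qquad\text{if $a$ is far and }\pi_a\ge\tau.\tag{10}$$

Let $c$ be optimal at $q_a$, and put

$$K=(\ell_g-\ell_c)^\top u_a=\delta_c(q)+\delta_g(q_a).$$

Apply Lemma 4 to $c$, with $q'=q_a$. All gaps along the chain are at most $K$, so (4) gives $k\le\frac18\sqrt{\epsilon(K+r)}$. Hence

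$$K\le hk\le k+\frac{k^2}\epsilon\le\frac{\epsilon+K+r}{16}+\frac{K+r}{64}.$$

It follows that $\delta_g(q_a)\le K\le(\epsilon+r)/8$. Since $r_a=\delta_g(q_a)-\delta_a(q_a)$, there are three cases.

- If $r\ge\epsilon$, then $r_a\le r/4\le r/2-\epsilon/4$.
- If $\delta_a(q_a)>\epsilon$, then $r_a\le r/8-7\epsilon/8$.
- Otherwise $g$ and $a$ both belong to $\mathcal A(q_a)$, so they are neighbors and $h_a=1$. Then (6) gives $r_a\le r/4-3\epsilon/4+\epsilon/64$.

This proves (10). For every other action with $\pi_a>0$, inequality (6) gives

$$r_a\le\frac r2-\frac\epsilon4\,\mathbb I\{a\text{ far}\}+\frac{4V^2h_a^2}{w_a}.$$

We multiply the last term by $\pi_a$ and sum it over three groups.

- Actions with $\pi_a<\tau$ contribute at most $N^3\epsilon\tau/64=V/(64\sqrt T)$, because $h_a\le N$.
- Near actions with $\tau\le\pi_a\le m/N'$ contribute at most $\epsilon m/64$.
- The remaining near actions are covered by (9).

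The far actions have mass at least $m$, so

$$r\le\frac r2-\frac{\epsilon m}4+\frac{\epsilon m}{64}+9V\sqrt{N'/T}.$$

Thus $r\le\rho$, and Lemma 8 applies.

It remains to bound $F_1$. By concavity, $\sum_a\psi(\pi_a/\tau)\le N\psi(x)$ with $x=N^2\epsilon\sqrt T/V$. Moreover,

$$\psi(x)\le1+\log(1+x)\le1+\log(2^{12}N^3)+\frac{x}{2^{12}N^3}.$$

Therefore $F_1-F_0\le V\sqrt T+CV^2N\log N/\epsilon$. Combine this with (8). ■

The potential $F_1$ pays for each action separately. When the loss vectors lie in a space of small dimension, one comparison is informative about many others. The next potential exploits this.

**Lemma 12** *For $\rho=18V\sqrt{N'/T}+2(N'\epsilon+L)/T$, there is a $\rho$-potential $F_2$ with*

$$\sup F_2\le35V\sqrt{N'T}+\frac{C\Lambda V^2}{\epsilon}(N'+d\log N)\log(2dT).$$

The construction and proof are in Appendix A. We can now state the main result.

**Theorem 13** *Consider a locally observable game with constant $V$ and margin $\epsilon$. For every $T\ge1$ and every outcome sequence, CappedExO satisfies the following bounds.*

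*(a) With the potential $F_1$,*

$$\mathbb E[R_T]\le72V\sqrt{N'T}+\frac{CV^2N\log N}{\epsilon}.$$

*(b) With the potential $F_2$,*

$$\mathbb E[R_T]\le72V\sqrt{N'T}+\frac{CV^2}{\epsilon}(N'+d\log N)\log\frac{4V}\epsilon\,\log(2dT).$$

*In (b), the factor $N'+d\log N$ may be replaced by $dN'\log(2MN'V/\epsilon)$, which gives a bound independent of $N$.*

**Proof** Apply Lemma 7 to the potentials of Lemmas 11 and 12. For (b), use $N'\epsilon+L\le11N'V^2/\epsilon$. The last assertion follows from Lemma 5. ■

## 4. Lower bound

The second term of Theorem 13 is needed even with bandit feedback and $N'=2$. We take a bandit game and add one action that prevents any two of the other actions from being nearly optimal together. The learner must still find out whether one of them is good.

**Theorem 14** *Let $N\ge3$ and $0<\epsilon\le V/16$. There is a locally observable game with constant $V$, margin $\epsilon$, $N$ actions, $N+1$ outcomes and $N'=2$ with the following property. For every $T$ and every learner, some outcome sequence gives*

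$$\mathbb E[R_T]\ge\frac{V^2N}{768\,\epsilon}\log\Big(1+\frac{\epsilon^2T}{V^2N}\Big).$$

**Proof** By scaling the losses, we may assume $V=1$. Put $K=N-1$. The actions are $0,1,\dots,K$, and the outcomes are $\mathsf{lo},\mathsf{hi},1,\dots,K$. The losses are as follows.

| | $\mathsf{lo}$ | $\mathsf{hi}$ | $j\in\{1,\dots,K\}$ |
|---|---|---|---|
| action $0$ | $-2\epsilon$ | $1-2\epsilon$ | $1/2-2\epsilon$ |
| action $i\ge1$ | $0$ | $1$ | $\mathbb I\{i\ne j\}$ |

Set $\mathcal H=\mathcal L$. The game is then locally observable with constant $1$. For $i\ge1$,

$$(\ell_0-\ell_i)^\top q=q_i-\frac12\sum_{j=1}^Kq_j-2\epsilon.\tag{11}$$

For two distinct values of $i$, these quantities sum to at most $-4\epsilon$. Membership in $\mathcal A(q)$ requires (11) to be at least $-\epsilon$. Hence $\mathcal A(q)$ is always contained in some pair $\{0,i\}$.

The distribution with mass $4\epsilon$ on $i$ and the rest on $\mathsf{lo}$ lies in $\mathcal C_0\cap\mathcal C_i$. So these pairs are exactly the point-local games, and $\epsilon$ is a margin.

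Let $q^i$ put mass $8\epsilon$ on outcome $i$ and split the rest equally between $\mathsf{lo}$ and $\mathsf{hi}$. Let $q^0$ be the average of $q^1,\dots,q^K$. By (11), every action other than $0$ has gap at least $2\epsilon$ at $q^0$, and action $0$ has gap $2\epsilon$ at $q^i$. Write $P_i$ for the law of the history when outcomes are drawn independently from $q^i$.

Let $R$ be the learner's worst-case expected regret. Under $P_0$, the expected number $S$ of plays of actions $1,\dots,K$ is at most $R/(2\epsilon)$. Choose $i\ge1$ that is played at most $S/K$ times in expectation.

Action $0$ has the same feedback law under $q^0$ and $q^i$. The other actions have Bernoulli feedback with parameters in $[1/4,3/4]$. The two parameters differ by at most $8\epsilon$ for action $i$, and by $8\epsilon/K$ for the others. On this interval, the Bernoulli divergence is at most $16/3$ times the squared difference. The chain rule for relative entropy gives

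$$\mathrm{KL}(P_0\|P_i)\le\frac{16}3\cdot64\epsilon^2\Big(\frac SK+\frac S{K^2}\Big)\le\frac{256\,\epsilon R}{K}=:x.$$

Let $E$ be the event that action $0$ is played at most $T/2$ times. The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020b, Theorem 14.2) states that $P_0(E)+P_i(E^c)\ge\frac12e^{-\mathrm{KL}(P_0\|P_i)}$. Therefore

$$2R\ge\epsilon T\big(P_0(E)+P_i(E^c)\big)\ge\tfrac12\epsilon Te^{-x}.$$

This gives $e^{2x}-1\ge xe^x\ge64\epsilon^2T/K$, so

$$R\ge\frac K{512\,\epsilon}\log\Big(1+\frac{64\epsilon^2T}K\Big).$$

The claim follows since $2N/3\le K\le N$. ■

**Corollary 15** *Let $N\ge3$, $2\le n\le N$, $\epsilon\le V/16$ and $T\ge N^{3/2}V^2/\epsilon^2$. Consider the locally observable games with constant $V$, margin $\epsilon$, at most $N$ actions and $N'\le n$. Up to universal constants, the supremum of their minimax regrets is*

$$V\sqrt{nT}+\frac{V^2N\log N}{\epsilon}.$$

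**Proof** Theorem 13(a) gives the upper bound, and Theorem 14 gives the second term of the lower bound.

For the first term, take the game above with $K=n$ and delete action $0$. All remaining actions tie at $\mathsf{lo}$, so they form one point-local game and $\epsilon$ is a margin. Put masses $1/2$, $\eta$ and $1/2-\eta$ on $\mathsf{lo}$, $i$ and $\mathsf{hi}$. This realizes the Bernoulli bandit in which arm $i$ has mean loss $1/2-\eta$ and all other arms have mean loss $1/2$. For $T\ge n$ and a suitable $\eta\le1/4$, every learner has expected excess loss at least $\sqrt{nT}/20$ over the good arm on one of these bandits (Auer et al., 2002, proof of Theorem 5.1).

Scale the losses by $V$. The larger of the two lower bounds is at least half their sum. ■

The same games give a lower bound in terms of outcomes. For $2\le n\le M-2$, $\epsilon\le V/16$ and $T\ge MV^2/\epsilon^2$, the worst case over games with at most $M$ outcomes and $N'\le n$ is

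$$\Omega\big(V\sqrt{nT}+V^2M/\epsilon\big).$$

Theorem 13(b) matches this up to the logarithmic factors in its second term.

## 5. Discussion

In the worst case, the actions outside a point-local game cost an additive $\Theta(V^2N\log N/\epsilon)$. Consequently, the rate $V\sqrt{N'T}$ takes over once $T$ is of order $V^2N^2\log^2N/(N'\epsilon^2)$.

Our margin is not the same quantity as $\epsilon_{\mathcal G}$, which Bartók (2013) defines as a distance between cells. The two need not be comparable, so we do not claim that Theorem 13 is smaller than his bound at every horizon. Neither quantity enters our leading term, so the bound is smaller on each fixed game once $T$ is large.

The lower bound does not depend on this distinction. In the game of Theorem 14 with $V=1$, every $q\in\mathcal C_i$ satisfies $q_i-q_j\ge4\epsilon$ for distinct $i,j\ge1$. Non-neighboring cells are therefore at Euclidean distance at least $4\sqrt2\,\epsilon$. Taking $\epsilon=1/16$ and $T=N$ gives regret linear in $T$, while $N'$, $V$, $L_{\max}$ and $1/\epsilon_{\mathcal G}$ stay bounded. Thus the dependence on $M$ cannot simply be deleted from the original theorem.

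Some authors require observability only for pairs whose cells share a facet. For non-degenerate games, Theorem 13 holds under this weaker assumption with $N'V$ in place of $V$. Appendix B gives the argument.

Several questions remain open. The bound that is independent of $N$ has an additive term of order $MN'$ up to logarithms, while our lower bound has order $M$. We do not claim optimality at horizons shorter than those in Section 4. Finally, our constants are large, and we have not bounded the time needed to solve (2).

## Appendix A. Proof of Lemma 12

The construction uses a barycentric spanner (Awerbuch and Kleinberg, 2008) and a determinant optimization modeled on the change of basis of Lewis (1978).

**The potential.** The vectors $(\ell_a,1)$ span a space of dimension $D=d+1$. Among them choose a basis of maximal volume, indexed by a set $P$ of actions. Let $x_a\in\mathbb R^D$ be the coordinates of $(\ell_a,1)$ in this basis. Then $x_a\ne0$, and Cramer's rule gives $\|x_a\|_\infty\le1$. The vectors $x_a$ with $a\in P$ form the standard basis.

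Set

$$\tau=\frac1{DT},\qquad\lambda=1+\log N,\qquad\gamma=\frac{2^{19}\Lambda V^2}{\epsilon},$$

$$\theta(\pi)=2\tau+\frac{m(\pi)}{N'},\qquad z_a(\pi)=\min\{\pi_a,\theta(\pi)\}.$$

With $B$ ranging over invertible $D\times D$ matrices, define

$$G(\pi)=\min_B\Big\{\sum_a\psi\big(z_a(\pi)\|Bx_a\|\big)+2\lambda\Big(\tau\sum_{a\in P}\|Bx_a\|-\log|\det(\tau B)|\Big)\Big\}.$$

Our potential is

$$F_2=F_0+\gamma\int_\tau^1\Phi_s\,s^{-2}\,ds+\gamma G.$$

**Range.** Let $c_1,\dots,c_D$ be the column norms of $\tau B$. By Hadamard's inequality, the expression multiplying $2\lambda$ is at least $\sum_i(c_i-\log c_i)>0$. Hence $G\ge0$.

On a sublevel set of the objective, the columns are bounded and the determinant is bounded away from zero. The minimum is therefore attained. For fixed $B$, the objective is continuous and concave in $\pi$, because $z_a$ is concave and $\psi$ is concave and increasing. Thus $G$ is concave and upper semicontinuous.

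For $B=I$, the first sum is at most

$$N\psi(\sqrt D/N)\le\sqrt D\,(1+\log(1+N))\le2\lambda D.$$

Hence $G\le2\lambda D(2+\log(DT))$. The integral in $F_2$ is at most $3N'\log(DT)$. Together with (8), this proves the bound on $\sup F_2$.

**Weights.** Fix a joint law and a matrix $B$ attaining $G(\pi)$. Put

$$t_a=z_a(\pi)\|Bx_a\|,\qquad\omega_a=\frac{t_a}{1+t_a},\qquad\hat x_a=\frac{Bx_a}{\|Bx_a\|}.$$

Call $a$ *light* if $\pi_a\le\theta(\pi)$ and *heavy* otherwise. Using the same $B$ at $\pi^b$ gives

$$G(\pi)-\mathbb E[G(\pi^b)]\ge\sum_a\Big(\psi(t_a)-\mathbb E\big[\psi\big(z_a(\pi^b)\|Bx_a\|\big)\big]\Big).$$

Each summand is nonnegative, by concavity. For light $a$ we have $z_a(\pi^b)\|Bx_a\|\le t_aZ_a$, so Lemma 10 applies. Together with Lemma 9, this shows that $F_2$ has weights satisfying (9) and

$$w_a\ge\gamma\omega_a/8\quad\text{for light }a,\qquad w_a\ge\gamma/11\quad\text{for heavy }a.$$

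Assume (3). Put $\bar\delta_a=\max\{\delta_a,\epsilon\}$ and $\Gamma=\sum_a\pi_a\delta_a$. Then $\Gamma\ge\epsilon m$, and Lemma 4 gives $h_a^2\le4\Lambda\bar\delta_a/\epsilon$. We will bound

$$r+\Gamma=\sum_a\pi_a(\ell_g-\ell_a)^\top u_a.$$

**Heavy actions.** If $a$ is heavy and far, then

$$\frac{4V^2h_a^2}{w_a}\le\frac{176\Lambda V^2\delta_a}{\gamma\epsilon}\le\frac{\delta_a}4.$$

Heavy near actions are covered by (9). Summing (6) therefore gives

$$\sum_{a\text{ heavy}}\pi_a(\ell_g-\ell_a)^\top u_a\le\frac\Gamma2+\frac r4+9V\sqrt{N'/T}.\tag{12}$$

**Light actions.** For each $a$, the quantity $(\ell_g-\ell_b)^\top u_a$ is linear in $(\ell_b,1)$. So there is $\xi_a\in\mathbb R^D$ with $\xi_a^\top Bx_b=(\ell_g-\ell_b)^\top u_a$ for all $b$. Define

$$W=\Big(\sum_{a\text{ light}}\omega_a\xi_a\xi_a^\top\Big)^{1/2},\qquad X=\sum_bz_b(\pi)\|WBx_b\|+2\tau\sum_{b\in P}\|WBx_b\|.$$

We first show that $\operatorname{tr}W\le X$. Replace $B$ by $(I+sW)B$ in the objective and differentiate at $s=0$. Since $B$ is a minimizer,

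$$2\lambda\operatorname{tr}W=\sum_{a:\,t_a>0}t_a\psi'(t_a)\,\hat x_a^\top W\hat x_a+2\lambda\tau\sum_{a\in P}\|Bx_a\|\,\hat x_a^\top W\hat x_a.$$

From $1+1/t\le N(1+1/(Nt))$ we obtain $t\psi'(t)\le\lambda t+1/N$. Also $\hat x_a^\top W\hat x_a\le\|W\hat x_a\|\le\operatorname{tr}W$. The right side is therefore at most $\lambda X+\operatorname{tr}W$. Since $\lambda\ge1$, the claim follows.

For light $a$ we have $\pi_a(\ell_g-\ell_a)^\top u_a=t_a\hat x_a^\top\xi_a$. If $t_a>1$, then $\omega_a\ge1/2$, and so $\hat x_a^\top\xi_a\le\sqrt2\,\|W\hat x_a\|$. These actions contribute at most $\sqrt2X$.

If $0<t_a\le1$, then $t_a\le2\omega_a$ and $\xi_a$ lies in the range of $W$. Write $W^\dagger$ for the pseudo-inverse. Cauchy–Schwarz, applied over these actions, gives

$$\sum_at_a\hat x_a^\top\xi_a\le\Big(\sum_at_a\hat x_a^\top W\hat x_a\Big)^{1/2}\Big(2\sum_a\omega_a\xi_a^\top W^\dagger\xi_a\Big)^{1/2}\le\sqrt{2X\operatorname{tr}W}\le\sqrt2X.$$

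The light actions thus contribute at most $3X$ in total.

It remains to bound $X$. By (5), every action $b$ satisfies

$$\|WBx_b\|^2\le\frac8\gamma\|\ell_g-\ell_b\|_w^2\le\frac{128\Lambda V^2}{\gamma\epsilon}\,\bar\delta_b(\delta_b+r)\le\Big(\frac{\bar\delta_b+r}{64}\Big)^2.$$

There are at most $N'$ near actions, so

$$\sum_bz_b(\pi)\bar\delta_b\le\Gamma+N'\theta(\pi)\epsilon\le2\Gamma+2N'\epsilon/T.$$

We also have $\sum_bz_b(\pi)\le1$, $\bar\delta_b\le L$ and $\tau|P|=1/T$. Hence $64X\le2\Gamma+3r+2(N'\epsilon+L)/T$, and

$$\sum_{a\text{ light}}\pi_a(\ell_g-\ell_a)^\top u_a\le\frac{\Gamma+r}4+\frac{N'\epsilon+L}T.\tag{13}$$

Adding (12) and (13) gives

$$r+\Gamma\le\frac{3\Gamma}4+\frac r2+9V\sqrt{N'/T}+\frac{N'\epsilon+L}T.$$

Thus $r\le\rho$, and Lemma 8 completes the proof. ■

## Appendix B. Observability across facets

Suppose the game is non-degenerate, meaning that all cells have dimension $M-1$ and the loss vectors are distinct. Call two actions *adjacent* if their cells intersect in dimension $M-2$. Assume the condition of Definition 2 only for adjacent pairs.

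The proof of Theorem 13 uses observability only through (4) and the bound $\|\ell_a-\ell_b\|_\infty\le2V$ for neighbors. By the triangle inequality and the next lemma, both hold with $N'V$ in place of $V$.

**Lemma 16** *Let $a,b$ be neighbors and let $q\in\Delta_M$. There is a path from $a$ to $b$ with fewer than $N'$ steps between adjacent actions, along which every gap at $q$ is at most $\max\{\delta_a(q),\delta_b(q)\}$.*

**Proof** Take $p\in\mathcal C_a\cap\mathcal C_b$, and let $A$ be the set of actions optimal at $p$. Then $|A|\le N'$. Put $\varphi(x)=p+s(x-p)$, with $s>0$ small. For every $x\in\Delta_M$, the actions optimal at $\varphi(x)$ are exactly those minimizing $\ell_c^\top x$ over $c\in A$.

Choose $q^a$ and $q^b$ in the interiors of $\mathcal C_a$ and $\mathcal C_b$. Choose $\tilde q$ so close to $q$ that every strict comparison between actions at $q$ also holds at $\tilde q$. For generic choices, the images under $\varphi$ of the segments $[q^a,\tilde q]$ and $[\tilde q,q^b]$ avoid every intersection of two cells that has dimension below $M-2$. The optimal actions along these images therefore form a path of adjacent actions from $a$ to $b$ within $A$.

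An action $c\ne a$ on the first segment is worse than $a$ at $q^a$, and at least as good at a later point. By linearity, $\ell_c^\top\tilde q\le\ell_a^\top\tilde q$. The choice of $\tilde q$ then gives $\delta_c(q)\le\delta_a(q)$. The same argument applies to $b$ on the second segment. Deleting loops leaves fewer than $N'$ steps. ■
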